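# Compressive Sensing over Strongly Connected Digraphs: A Counterexample and Two Corrected Theorems

Claude

*Autonomous unpublished manuscript*

*Abstract*—The main theorem of Qi, Wang, Wang and Xu asserts that $O(c^4KT^2\log(n/K))$ random walks give a $K$-disjunct measurement matrix on a low-degree strongly connected digraph with $n$ edges, degree ratio $c$ and mixing time $T$. That theorem is false, so it has no proof at full strength. On some 2-regular digraphs with $T=O(\log n)$, the case $K=3$ requires $n/4$ walks, however they are chosen. We prove two corrected theorems for aperiodic digraphs whose stationary edge probabilities are within a factor $c$ of uniform. If the minimum degree is at least a sufficiently large constant times $K+\sqrt{KT}$, the original conclusion follows from a short first-visit argument, and longer walks reduce the count to $O(c^3K\log n)$. With no degree restriction, but with $K+1\le n/(4cT)$, we show that $O(K\log n)$ random round trips determine every $\lfloor (K+1)/2\rfloor$-sparse vector up to the gradient of a vertex potential. These trips have length $O(cnT/K)$ and count repeated edges with multiplicity.

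## I. INTRODUCTION

Network tomography infers the delays of individual links from total delays along routes. If only $k$ of the $n$ links are abnormal, one hopes to find them with about $k\log n$ probes. Random walks are known to be effective probes on well-connected undirected graphs of large degree [2], [3]. Qi, Wang, Wang and Xu [1] stated a corresponding theorem for digraphs of small degree, with road networks as the intended application.

The aim of this paper was a simpler proof of their theorem. That aim cannot be met, because the statement is false. A walk passing through a vertex uses both an entering and a leaving edge. It therefore cannot single out one of the edges at that vertex, and in a low-degree digraph those edges form a small set. This obstruction is known [4], and we check that it occurs under all the hypotheses of [1] (Theorem 1).

We then prove two replacements. Both assume a nearly uniform stationary distribution, which is automatic when every vertex has equal in-degree and out-degree.

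The first (Theorem 2) keeps the binary matrix, the walk length, the measurement bound and the conclusion of [1], but requires large degree instead of small degree. Its proof stops the walk at its first visit to the set being tested. This removes the backward conditioning and the four-part division of the walk used in [1], [2].

The second (Theorem 3) allows small degree, for $K+1\le n/(4cT)$. It uses round trips, counts every traversal of an edge, and recovers a sparse vector up to a gradient. No collection of round trips can remove that ambiguity.

Section II fixes the model. Section III gives the counterexample and the first corrected theorem, and Section IV treats round trips and traffic monitoring. Section V discusses earlier work and Section VI concludes. Three elementary propositions are proved in the Appendix.

## II. PROBLEM FORMULATION

Let $G=(V,E)$ have $N$ vertices and $n$ edges. All digraphs here are strongly connected and aperiodic, with no loops or parallel edges. Opposite edges are allowed. We call $G$ *$(D,c)$-uniform* if all in-degrees and out-degrees lie in $[D,cD]$.

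A random walk of length $t$ is a sequence of edges $W=(w_0,\dots,w_t)$. The edge $w_0$ is uniform on $E$, and $w_{i+1}$ is uniform among the edges leaving the head of $w_i$. Write $P$ for the transition matrix and $\pi$ for its stationary distribution. As in [1], the *mixing time* $T$ is the least integer such that
$$|P^\tau(e,f)-\pi(f)|\le (2cn)^{-2}\qquad\text{for all } \tau\ge T \text{ and } e,f\in E.$$

Given $m$ walks, the binary matrix $M$ has $M_{ie}=1$ when walk $i$ uses edge $e$. We observe $\mathbf y=M\mathbf x$. The vector $\mathbf x\in\mathbb R^E$ is *$k$-sparse* if its number $\|\mathbf x\|_0$ of nonzero entries is at most $k$.

Our positive results assume
$$\frac1{cn}\le\pi(e)\le\frac cn\qquad(e\in E).\tag{1}$$
If in-degree equals out-degree at every vertex, then $P$ is doubly stochastic, so $\pi$ is uniform and (1) holds. Since $n\ge3$, condition (1) implies $T\ge1$ and
$$0.9\,\pi(f)\le P^\tau(e,f)\le1.1\,\pi(f)\qquad(\tau\ge T).\tag{2}$$

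## III. WHEN CAN THE MEASUREMENT MATRIX BE CONSTRUCTED?

### A. The Null Space Condition

**Definition 1 ($K$-disjunct matrix [1]).** *A walk* isolates *$S\subseteq E$ if it uses exactly one edge of $S$. The matrix $M$ is* $K$-disjunct *if every nonempty set of at most $K+1$ edges is isolated by one of its walks.*

A row that isolates the support of $\mathbf z$ has nonzero product with $\mathbf z$. Hence a $K$-disjunct matrix distinguishes all $k$-sparse vectors when $2k\le K+1$. The main theorem of [1] is the following assertion.

**Claim ([1, Theorem 2]).** *Let $G$ be $(D,c)$-uniform with $D<\mathrm e^2/c$. For $K=O(n/(\sqrt{\mathrm e}D^2+1))$ and $t=O(n/(c^3KT))$, the matrix of $m=O(c^4KT^2\log(n/K))$ independent random walks is $K$-disjunct with probability $1-o(1)$.*

### B. Why Does the Claim Fail?

**Theorem 1.** *There are two infinite families of digraphs, both with $D<\mathrm e^2/c$ and $T=O(\log n)$, with the following properties.*

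*(a) The first is $(2,1)$-uniform and has uniform $\pi$. For $K\ge3$, any collection of walks with a $K$-disjunct matrix has $m\ge n/4$. Moreover, $m\le(N\ln N)/5$ independent random walks of any length $t$ give a $K$-disjunct matrix with probability $o(1)$.*

*(b) The second is $(1,2)$-uniform and violates (1). Any collection of walks that distinguishes all 1-sparse vectors has $m=\Omega(n)$.*

For $K=3$, the Claim promises $O(\log^3 n)$ walks, contradicting (a). Part (b) also refutes the recovery statement drawn from it in [1].

The examples are iterated line digraphs. Fix a digraph $H$. The vertices of $G_\ell$ are the words $h_1\cdots h_\ell$ that are vertex sequences of walks in $H$. Each such word $h_0\cdots h_\ell$ is an edge from $h_0\cdots h_{\ell-1}$ to $h_1\cdots h_\ell$. Thus $h_1\cdots h_\ell$ has the in-degree of $h_1$ and the out-degree of $h_\ell$.

**Proposition 1.** *The digraph $G_\ell$ is strongly connected and aperiodic. For fixed $H$ and $c$, as $\ell\to\infty$, it satisfies $T=O(\log n)$ and*
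$$\pi(h_0\cdots h_\ell)=\Theta\Big(\prod_{i<\ell}\frac1{\operatorname{outdeg}(h_i)}\Big).$$
*For each letter $h$, it has $\Omega(n)$ vertices that begin and end with $h$.*

The proof is in Section VII-A.

*Proof of Theorem 1.* Call a vertex *internal* if no measurement walk starts or ends there. All but at most $2m$ vertices are internal. A measurement walk uses an edge entering an internal vertex if and only if it uses an edge leaving it.

(a) Let $H$ be the complete digraph on three vertices. Then $G_\ell$ is the 2-regular Kautz digraph, and $n=2N$. The four edges at an internal vertex form a set that no walk isolates. So $K$-disjunctness forces $2m\ge N$.

For random walks, let $U$ be the number of internal vertices. Each end of a walk is uniform on $V$, so
$$\mathbb EU\ge N(1-2/N)^m=\Omega(N^{3/5}).$$
Replacing one walk changes $U$ by at most 2. The Efron–Stein inequality bounds the variance by half the sum of the expected squared changes under resampling. Hence $\operatorname{Var}U\le2m=o(N^{6/5})$, and Chebyshev's inequality gives $\Pr[U=0]=o(1)$.

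(b) Let $H$ have the edges $1\to2$, $2\to1$, $2\to3$, $3\to1$. Each of the $\Omega(n)$ vertices beginning and ending with 3 has one entering and one leaving edge. If such a vertex is internal, those two edges have equal columns in $M$. Hence $m=\Omega(n)$.

Finally, the edges $1212\cdots$ and $123123\cdots$ have stationary probabilities $\Theta(2^{-\ell/2})$ and $\Theta(2^{-\ell/3})$. Their ratio tends to zero, so (1) fails for large $\ell$. $\square$

Two steps in [1] are responsible for the error.

- Its inequality (3) bounds the probability of stepping from $e$ into a fixed set $E'$ by $2K/(n-K)$. The derivation treats $E'$ as random. If $E'$ contains all successors of $e$, the probability is 1.
- Its Proposition 1 asserts (1) for every $(D,c)$-uniform digraph, by appeal to a result about random digraphs. Part (b) refutes this.

The Claim does hold when its budget is at least $2n\ln n$: with $t=0$, every edge is then measured alone with probability at least $1-1/n$. By (a), for $K\ge3$ the hypotheses of [1] guarantee nothing better than this, up to a constant factor.

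### C. How Many Measurements Suffice at Large Degree?

**Theorem 2.** *Let $K\ge1$, and let $G$ be $(D,c)$-uniform and satisfy (1), with*
$$D\ge8(K+1),\qquad D^2\ge8(K+1)T.$$
*Put $\kappa=c\min\{c,2T\}$. If $0\le t\le n/(16cK)$ and*
$$m\ge\frac{6\kappa n\ln n}{t+1},$$
*then the matrix of $m$ independent random walks of length $t$ is $K$-disjunct with probability at least $1-2/n$. In particular, each of the following choices suffices:*

*(i) $t=\lfloor n/(16c^3KT)\rfloor$ and $m\ge384\,c^4KT^2\ln(n/K)$;*

*(ii) $t=\lfloor n/(16cK)\rfloor$ and $m\ge96\,c^3K\ln n$.*

Choice (i) is the conclusion of the Claim. Some degree condition is necessary, since the internal-vertex argument gives $m\ge N/2$ whenever $K+1\ge2cD$. The proof needs one lemma.

**Lemma 1.** *Under the hypotheses of Theorem 2, a random walk isolates a given set $S$ of size $1\le s\le K+1$ with probability at least $s(t+1)/(3\kappa n)$.*

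*Proof of Lemma 1.* We have $P(e,f)\le1/D$. At most one edge joins the head of $e$ to the tail of $f$, so $P^2(e,f)\le1/D^2$. Averaging gives the same bound for all higher powers. For $j\ge T$, (1) and (2) give $P^j(e,f)\le2c/n$. Thus, for every edge $e$,
$$\sum_{j=1}^tP^j(e,S)\le s\Big(\frac1D+\frac T{D^2}+\frac{2ct}n\Big)\le\frac18+\frac18+\frac14=\frac12.$$

Let $X$ count the times $i$ with $w_i\in S$. The Markov property at the first such time gives $\mathbb E[X-1\mid X\ge1]\le1/2$. Consequently
$$\Pr[X=1]\ge\tfrac12\Pr[X\ge1]\ge\tfrac13\,\mathbb EX.$$

The law of $w_0$ is at least $\pi/c$ pointwise, and hence so is the law of every $w_i$. This gives $\mathbb EX\ge s(t+1)/(c^2n)$. Counting only the times $0,T,2T,\dots$ and using (2) gives $\mathbb EX\ge s(t+1)/(2cTn)$. Together these give $\mathbb EX\ge s(t+1)/(\kappa n)$. $\square$

*Proof of Theorem 2.* By Lemma 1, a set of size $s$ is isolated by none of the walks with probability at most $n^{-2s}$. The failure probability is therefore at most
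$$\sum_{s\ge1}\binom ns n^{-2s}\le\frac2n.$$
For (ii), use $\kappa\le c^2$. For (i), use $\kappa\le2cT$, and note that $n\ge D^2\ge K^2$ gives $\ln n\le2\ln(n/K)$. $\square$

## IV. TRAFFIC MONITORING AT LOW DEGREE

### A. Round-Trip Model

Let $\mathbf x$ be the excess of road delays over their known normal values, and assume that it is sparse. A *random round trip* follows a random walk of length $t$ and then returns to its starting vertex. The return uses a shortest path, fixed in advance for each pair of vertices. By (2), this path has at most $T$ edges.

A car pays a delay every time it uses a road. We therefore replace $M$ by the matrix $A$ whose entry $A_{ie}$ is the number of times trip $i$ traverses $e$.

The *gradient* of $\phi:V\to\mathbb R$ is the edge vector $(\nabla\phi)_{(u,v)}=\phi(v)-\phi(u)$. It sums to zero on every round trip, so $A\nabla\phi=0$.

### B. How Many Round Trips Suffice?

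**Theorem 3.** *Let $G$ satisfy (1), with no restriction on its degrees. Suppose that*
$$2\le K+1\le\frac n{4cT},\qquad 4T\le t\le\frac{10cnT}K,\qquad m\ge\frac{640\,cnT\ln n}t.$$
*For $m$ independent random round trips, with probability at least $1-4/n$, every $(K+1)$-sparse vector in the null space of $A$ is a gradient.*

Taking $t=\lceil cnT/K\rceil$ allows $m=\lceil640K\ln n\rceil$. Taking $t=\max\{4T,\lceil n/(c^3KT)\rceil\}$ allows $m=O(c^4KT^2\log n)$. The latter is the budget of [1] when $K\le n^{1-\eta}$ for a fixed $\eta>0$.

Call $\mathbf z$ *reduced* if adding a gradient cannot decrease $\|\mathbf z\|_0$. The following lemma takes the place of Lemma 1.

**Lemma 2.** *Under the hypotheses of Theorem 3, let $\mathbf z$ be reduced, with $1\le s=\|\mathbf z\|_0\le K+1$. Its sum along a random round trip is nonzero with probability at least $p_s=ts/(160cnT)$.*

We use two propositions, proved in Sections VII-B and VII-C.

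**Proposition 2.** *Under (1), a set of edges that meets every closed walk has at least $n/(2cT)$ elements.*

**Proposition 3.** *For a real random variable $X$ with finitely many values, put $\beta(X)=\max\{0,\,2\max_x\Pr[X=x]-1\}$. If $X$ and $Y$ are independent, then $\beta(X+Y)\le\beta(X)\beta(Y)$.*

*Proof of Lemma 2.* Let $v_i$ be the head of $w_i$, and let $Q$ be the transition matrix of $(v_i)$. Let $\nu(v)$ be the $\pi$-mass of the edges entering $v$. Then $\pi(u,v)=\nu(u)Q(u,v)$, and summing (2) gives
$$0.9\,\nu(v)\le Q^\tau(a,v)\le1.1\,\nu(v)\qquad(\tau\ge T).\tag{3}$$
An *$L$-bridge* from $a$ to $b$ is an $L$-step walk from $a$, conditioned to end at $b$. Let $1-\epsilon_L(a,b)$ be the probability of the most likely value of its $\mathbf z$-sum.

*Step 1: one bridge.* We show that, for all vertices $a,b$,
$$\epsilon_{2T}(a,b)+\epsilon_{2T+1}(a,b)\ge\frac s{2cn}.\tag{4}$$
Let $\lambda_0,\lambda_1$ be most likely values for these two lengths. For every $v$, sample independent $T$-bridges from $a$ to $v$ and from $v$ to $b$. Call their sums $\phi(v)$ and $\psi(v)$.

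By (3), the $2T$-bridge has midpoint $v$ with probability
$$\frac{Q^T(a,v)\,Q^T(v,b)}{Q^{2T}(a,b)}\ge\frac{\nu(v)}2.$$
Given this midpoint, its sum has the law of $\phi(v)+\psi(v)$. Likewise, the $(2T+1)$-bridge has middle edge $e=(u,v)$ with probability at least $\pi(e)/2$. Given this edge, its sum has the law of $\phi(u)+z_e+\psi(v)$.

Let $B$ be the set of edges $e=(u,v)$ that violate at least one of
$$\phi(v)+\psi(v)=\lambda_0,\qquad \phi(u)+z_e+\psi(v)=\lambda_1.$$
The preceding bounds give $\mathbb E\,\pi(B)\le2\epsilon_{2T}(a,b)+2\epsilon_{2T+1}(a,b)$. Subtracting the two equations gives
$$z_e=(\nabla\phi)_e+\lambda_1-\lambda_0\qquad(e\notin B).$$

If $\lambda_1=\lambda_0$, then $|B|\ge s$ because $\mathbf z$ is reduced. Otherwise, summing this identity shows that no closed walk avoids $B\cup\operatorname{supp}\mathbf z$. Proposition 2 then gives $|B|+s\ge n/(2cT)\ge2s$. In both cases $\pi(B)\ge s/(cn)$, which proves (4).

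*Step 2: many bridges.* By (4), we can fix $L\in\{2T,2T+1\}$ with
$$\sum_{a,b}\nu(a)\nu(b)\,\epsilon_L(a,b)\ge\frac s{4cn}.$$
Put $r=\lfloor t/(4T)\rfloor\ge t/(8T)$. For $1\le j\le r$, consider the segment of the walk from $a_j=v_{4Tj-L}$ to $b_j=v_{4Tj}$.

Condition on the whole walk except the interiors of these segments. This also fixes the return path. The sum $Z$ along the trip becomes a constant plus $r$ independent bridge sums, the $j$th of which has $\beta\le1-\epsilon_L(a_j,b_j)$. Proposition 3 gives
$$\Pr[Z=0]\le\frac12+\frac12\,\mathbb E\prod_{j=1}^r\big(1-\epsilon_L(a_j,b_j)\big).$$

Given the walk up to time $4T(j-1)$, the pair $(a_j,b_j)$ has law at least $0.81\,\nu\times\nu$, by (3) and $4T-L\ge T$. Each successive factor therefore has conditional mean at most $1-s/(5cn)$. Since $rs\le5cn$,
$$\Pr[Z\ne0]\ge\frac12\big(1-\mathrm e^{-rs/(5cn)}\big)\ge\frac{rs}{20cn}\ge p_s.\qquad\square$$

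*Proof of Theorem 3.* Suppose that a $(K+1)$-sparse null vector is not a gradient. Adding a suitable gradient turns it into a nonzero reduced null vector that is still $(K+1)$-sparse. It suffices to exclude such vectors.

Fix a set $S$ of size $1\le s\le K+1$. Let $d_i\le s$ be the dimension of the span of the reduced vectors with support $S$ that the first $i$ rows annihilate. If $d_i>0$, choose one such vector. By Lemma 2, the next row fails to annihilate it with conditional probability at least $p_s$, and then $d_{i+1}<d_i$.

The quantity $2^{d_i}-1$ never increases, and each drop in dimension at least halves it. Therefore
$$\Pr[d_m>0]\le\mathbb E[2^{d_m}-1]\le2^s(1-p_s/2)^m\le2^sn^{-2s}.$$
Summing over $S$ bounds the failure probability by $(1+2/n^2)^n-1\le4/n$. $\square$

### C. What Is Recovered

**Corollary 1.** *Suppose that the event of Theorem 3 holds, that $\mathbf x$ is $k$-sparse, and that $2k\le K+1$. Let $\widehat{\mathbf x}$ be a sparsest solution of $A\widehat{\mathbf x}=A\mathbf x$.*

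*(a) The vector $\widehat{\mathbf x}$ gives the correct delay for every round trip, and the correct difference between any two routes with the same origin and destination.*

*(b) If the support of $\mathbf x$ contains fewer than half the edges of every nontrivial cut, counting both directions, then $\widehat{\mathbf x}=\mathbf x$.*

*Proof.* The difference $\widehat{\mathbf x}-\mathbf x$ is a $2k$-sparse null vector, so it equals some $\nabla\phi$. This gives (a).

For (b), suppose that $\phi$ is not constant, and put $S=\operatorname{supp}\mathbf x$ and $C=\operatorname{supp}\nabla\phi$. Each edge of $C$ lies in the cuts of exactly two level sets of $\phi$, and other edges lie in none. Summing the hypothesis over these cuts gives $|C\cap S|<|C\setminus S|$. Hence $\|\widehat{\mathbf x}\|_0\ge|S\setminus C|+|C\setminus S|>|S|$, a contradiction. $\square$

In particular, the measurements determine the fastest route between any two crossings.

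## V. RELATED WORK

Cheraghchi, Karbasi, Mohajer and Saligrama [2] analyzed random-walk tests on undirected graphs of degree $\Omega(c^2KT^2)$. They prove disjunctness in the usual group-testing sense, which is stronger than Definition 1. Xu, Mallada and Tang [3] obtained sparse recovery from $O(k\log n)$ path measurements on sufficiently connected undirected graphs. Theorem 2 keeps the plan of [1], which follows these works: estimate the success of one walk, then take a union bound. Our simplification lies in the estimate for one walk, where we use the standard device of conditioning at the first visit.

The obstruction behind Theorem 1 is not new. Arya and Veitch [4, Lemma 1] use the entering and leaving links of an internal node to show that sparse solutions need not be unique. Spang and Wootters [5, Proposition 4.3] give a related degree barrier for group testing. Gurewitz and Sidi [6] show that cyclic measurements cannot determine all one-way delays. We know of no earlier correction to [1], and of no earlier statement of Theorem 3.

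The proof of Lemma 2 borrows two ideas. Building a potential from randomly chosen paths is the averaging argument used for coboundary expansion [7], [8]. Proposition 3 is an inequality form of the piling-up lemma for independent bits [9].

## VI. CONCLUSION AND FUTURE WORKS

The main theorem of [1] fails because the edges at a vertex can be isolated only by a walk that starts or ends there. Under (1), its conclusion holds at large degree by a first-visit argument. At arbitrary degree, under (1) and for $K+1\le n/(4cT)$, random round trips counted with multiplicity recover sparse vectors up to gradients.

Both positive results concern uniqueness from exact data, and we give no efficient decoder or noise guarantee. Their hypotheses also exclude networks that mix too slowly, as large planar road networks may. Removing these restrictions is left for future work.

## VII. APPENDIX

### A. Proof of Proposition 1

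By the Perron–Frobenius theorem, the number of $j$-step walks between any two given vertices of $H$ is $\Theta(\rho^j)$ for large $j$, for some $\rho>1$. This gives $n=\Theta(\rho^\ell)$ and the last assertion.

The edge walk on $G_\ell$ is a window of $\ell+1$ letters sliding along a random walk on $H$. Let $Q_H$ and $\nu_H$ be the transition matrix and stationary distribution of that walk. If $e$ ends with the letter $h$ and $f=h_0\cdots h_\ell$, then
$$P^{\ell+j}(e,f)=Q_H^j(h,h_0)\prod_{i<\ell}\frac1{\operatorname{outdeg}(h_i)}.$$
Here $Q_H^j(h,h_0)=\nu_H(h_0)+O(\theta^j)$, where $\nu_H(h_0)>0$ and $\theta<1$ depend only on $H$. Thus all sufficiently high powers of $P$ are positive, and $\pi$ has the stated form. Moreover, $T\le\ell+O(\log n)=O(\log n)$. $\square$

### B. Proof of Proposition 2

Let $F$ be such a set. The trace of $P^T$ is the sum, over closed walks with $T$ edges, of the products of their transition probabilities. Each of these walks has an edge of $F$ in one of its $T$ positions. Rotating that position to the front and using (1) and (2) gives
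$$0.9\le\operatorname{tr}P^T\le T\sum_{e\in F}P^T(e,e)\le\frac{1.1\,cT|F|}n.$$
Hence $|F|\ge n/(2cT)$. $\square$

### C. Proof of Proposition 3

Let $y$ be a most likely value of $Y$, with probability $q$. If $q\le1/2$, conditioning on $X$ shows that $\beta(X+Y)=0$.

Otherwise, fix $\lambda$ and put $p=\Pr[X=\lambda-y]$. When $X+Y=\lambda$, the events $X=\lambda-y$ and $Y=y$ either both occur or both fail. Thus
$$2\Pr[X+Y=\lambda]-1\le2\big(pq+(1-p)(1-q)\big)-1=(2p-1)(2q-1)\le\beta(X)\beta(Y).\qquad\square$$
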